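# Which Corruptions Never Help a Constrained Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrupting data can lower the Bayes risk of a constrained model class. Iacovissi, Derr and Williamson showed that a corruption never does so exactly when one closed convex superprediction set contains another. We determine the corruptions with this property. For a convex margin loss and any convex cone of scores, the inequality holds for all distributions as soon as it holds for those on which no model beats the uniform prediction. For linear classes it is equivalent to invariance of the class under the Markov operator, a condition in which the loss does not appear. The same criterion settles label and attribute corruption for multiclass cross-entropy, whereas joint corruption with three labels is coNP-hard to decide. For arbitrary model classes we prove a Blackwell–Sherman–Stein theorem. In particular, noise on the attributes helps softmax regression in no task exactly when it is a random affine map. No fixed number of labels suffices for this conclusion.

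**Keywords:** constrained Bayes risk, Markov kernel, data processing inequality, Blackwell order, linear heads.

## 1 Introduction

Blackwell [4, 5] ordered statistical experiments by the risks they allow a decision maker to achieve. The Blackwell–Sherman–Stein (BSS) theorem describes this order structurally: one experiment is at least as good as another in every decision problem exactly when the second is a randomization of the first. One direction is the data processing inequality for Bayes risk [7]. The other says that randomization is the only reason for such an inequality to hold.

### 1.1 Data Processing under Model Constraints

Processing can help a learner who is confined to a model class $\mathcal H$ [17]. Iacovissi, Derr and Williamson [8] therefore fix a loss $\ell$ and ask which Markov kernels $\kappa$ satisfy the *generalized data processing inequality* (GDPI)

$$\mathrm{BR}_{\ell\circ\mathcal H}(\phi)\le \mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)\qquad\text{for all distributions }\phi. \tag{1.1}$$

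Their main result is that (1.1) is equivalent to

$$\overline{\mathrm{co}}\,\mathrm{spr}\big(\hat\kappa(\ell\circ\mathcal H)\big)\subseteq\overline{\mathrm{co}}\,\mathrm{spr}(\ell\circ\mathcal H). \tag{1.2}$$

They derive sufficient conditions from symmetries of $\mathcal H$. They also show that these are not necessary, and note that a BSS-type theorem would require characterizations [8, Section 5.3].

Two other results are close to ours. Van Rooyen [14] proves a randomization theorem on finite sets for constraints on the induced map from states to actions. Under such constraints the data processing inequality always holds, so they do not include classes such as linear models. Vempati, Shah, Ganguly and Chakrabarty [16] show that a finite-dimensional quantum channel never decreases conditional entropy exactly when it preserves the states of maximal conditional entropy. This is an analogue of our Theorem 3.3 for logarithmic loss and no model constraint.

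### 1.2 From a Containment to a Test

Condition (1.2) compares two loss-dependent sets, typically of infinite dimension. Even for logistic regression, it does not tell us which kernels are admissible. We show that for a convex margin loss and a vector space of bounded scores, it is equivalent to

$$\hat\kappa\mathcal H\subseteq\overline{\mathcal H}. \tag{1.3}$$

The loss, the convex hull and the superprediction operator all disappear, and the remaining condition is linear in $\kappa$.

### 1.3 Contributions

(A) Our main result reduces the GDPI to the *uninformative* distributions, for every joint corruption, convex margin loss and convex cone of scores (Theorem 3.3). It yields (1.3) (Corollary 3.4). For regularized classes we obtain a sharp bound on the failure of the GDPI (Proposition 3.6).

(B) For linear heads we give explicit necessary and sufficient conditions, allowing unbounded losses and features. They cover all corruptions for two labels, and label and attribute corruptions for any number of labels (Theorem 4.1).

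(C) The remaining case is intractable. For cross-entropy, three labels and joint corruptions, deciding (1.2) is coNP-hard (Theorem 4.4).

(D) We prove a BSS theorem for arbitrary model classes (Theorem 5.1). For softmax regression it gives a converse to the symmetry condition of [8] (Corollary 5.2).

(E) This converse fails for every fixed number of labels, even if the GDPI holds for all bounded losses (Theorem 5.3).

The explicit criteria in (A) and (B) require convexity. For a single arbitrary loss and class we do not replace (1.2), and by (C) no polynomial-time replacement exists unless P = NP.

> **Running Example 1 (Introduction).** As in [8], we illustrate the results with logistic regression. We will find every corruption with finite conditional means that satisfies its GDPI.

## 2 Learning Problems with Scores

Let $\mathcal X$ be a standard Borel space, $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $\mathcal Z=\mathcal X\times\mathcal Y$. The space $B_b(\mathcal Z)$ of bounded measurable functions carries the supremum norm. Its dual $\mathrm{ba}(\mathcal Z)$ consists of the bounded finitely additive measures, and $\langle f,\phi\rangle$ denotes the integral.

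We write $\Delta_{\rm fs}\subseteq\Delta_{\rm ca}\subseteq\Delta$ for the finitely supported, countably additive and finitely additive probabilities on $\mathcal Z$. Unbounded functions are integrated only against countably additive measures.

### 2.1 Corruptions

A *corruption* is a Markov kernel $\kappa$ from $\mathcal Z$ to $\mathcal Z$. Writing $(\tilde X,\tilde Y)$ for its output at $(x,y)$, it acts by

$$\hat\kappa f(x,y)=\mathbb E[f(\tilde X,\tilde Y)\mid x,y],\qquad \langle f,\check\kappa\phi\rangle=\langle\hat\kappa f,\phi\rangle .$$

It is an *attribute corruption* if $\tilde Y=y$ and a *label corruption* if $\tilde X=x$. In both cases the law of the other coordinate may depend on $x$ and $y$. An attribute corruption is *simple* if the law $\tau(x,\cdot)$ of $\tilde X$ does not depend on $y$.

### 2.2 Models, Losses and Bayes Risk

The softmax map is a bijection from $\mathbb R^K_0=\{s\in\mathbb R^K:\sum_ys_y=0\}$ onto the interior of the probability simplex. We can therefore describe models by their scores.

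**Definition 2.1 (Scores and GDPI).** A *score* is a measurable $w:\mathcal Z\to\mathbb R$ with $w(x):=(w(x,y))_y\in\mathbb R_0^K$ for all $x$. A *loss* is a measurable $\ell:\mathbb R^K_0\times\mathcal Y\to[0,\infty)$. For a non-empty class $\mathcal H$ of scores, put

$$(\ell\circ w)(x,y)=\ell(w(x),y),\qquad \mathrm{BR}_{\ell\circ\mathcal H}(\phi)=\inf_{w\in\mathcal H}\langle\ell\circ w,\phi\rangle .$$

The *GDPI holds on* $\mathcal P$ if the inequality in (1.1) holds for all $\phi\in\mathcal P$.

We drop the subscript of $\mathrm{BR}$ when it is clear. Scores are functions on $\mathcal Z$, so $\hat\kappa$ acts on them directly.

**Definition 2.2 (Convex Losses).**

1. A *margin loss* is $\ell(s,y)=L(s_y)$, where $L:\mathbb R\to[0,\infty)$ is convex, nonincreasing and differentiable at $0$, with $c:=-L'(0)>0$.
2. A *symmetric convex loss* is convex in $s$, is differentiable at $s=0$ with nonzero derivative, and satisfies $\ell(s\circ\pi,y)=\ell(s,\pi(y))$ for all permutations $\pi$. Here $(s\circ\pi)_j=s_{\pi(j)}$.

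The logistic, exponential and hinge losses are margin losses. The condition at $0$ is the usual one for classification calibration [1]. Every margin loss is symmetric convex, and so is the cross-entropy $\ell_{\log}(s,y)=\log\sum_je^{s_j}-s_y$.

For a symmetric convex loss, $\ell_0:=\ell(0,y)$ does not depend on $y$. The derivative of $\ell(\cdot,y)$ at $0$ is invariant under permutations fixing $y$. It therefore has the form $s\mapsto-cs_y$, with the same $c\neq0$ for all $y$. Convexity gives

$$\ell(s,y)\ge\ell_0-cs_y. \tag{2.1}$$

**Definition 2.3 (Uninformative Distribution).** Let $\ell$ be symmetric convex and $0\in\mathcal H$. A distribution $\phi$ is *uninformative* if $\mathrm{BR}(\phi)=\ell_0$, that is, if no model beats the uniform prediction.

Finally, we state the result that we sharpen. For $\mathcal F\subseteq B_b(\mathcal Z)$, let $\mathrm{spr}\,\mathcal F$ be the set of bounded measurable functions that dominate a member of $\mathcal F$.

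**Theorem 2.4 ([8, Theorem 4.2 and Corollary 4.3]).** *If every function in $\ell\circ\mathcal H$ is bounded, the GDPI holds on $\Delta$ if and only if (1.2) holds.*

## 3 Uninformative Distributions Decide the GDPI

Throughout this section $L$ is a margin loss, and cones contain $0$. The first lemma is a first-order optimality condition. A version for affine predictors appears in [2].

**Lemma 3.1 (Uninformative Means No Positive Correlation).** *Let $\mathcal H$ be a convex cone of scores and $\chi\in\Delta$.*

1. *If $\langle w,\chi\rangle$ is finite and at most $0$ for all $w\in\mathcal H$, then $\chi$ is uninformative.*
2. *If $\chi$ is uninformative, then $\langle w,\chi\rangle\le0$ for every bounded $w\in\mathcal H$. If also $\chi\in\Delta_{\rm ca}$, this holds for every $w\in\mathcal H$ with $\langle L(w),\chi\rangle<\infty$.*

*Proof.* Part 1 follows from (2.1). For part 2, the quotients $(L(tw)-L(0))/t$, $0<t\le1$, have nonnegative integrals and decrease to $-cw$ as $t\downarrow0$. For bounded $w$ the convergence is uniform. In the other case the quotient at $t=1$ is integrable, and monotone convergence applies. ∎

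The second lemma is a form of the duality between convex risk and reweighting, known from boosting [6, 13]. We prove a version that respects each of our three classes of distributions.

**Lemma 3.2 (Linearization).** *Let $\mathcal H\subseteq B_b(\mathcal Z)$ be non-empty and convex, let $\mathcal P\in\{\Delta_{\rm fs},\Delta_{\rm ca},\Delta\}$, and let $\phi\in\mathcal P$. There is a nonnegative multiple $\psi$ of an element of $\mathcal P$ such that*

$$\langle L(u),\phi\rangle\ge\mathrm{BR}(\phi)+\langle w-u,\psi\rangle\qquad\text{for all }u\in B_b(\mathcal Z),\ w\in\mathcal H. \tag{3.1}$$

*If $L$ is Lipschitz, then $\psi(\mathcal Z)\le\mathrm{Lip}(L)$.*

*Proof.* The function $R(u)=\inf_{w\in\mathcal H}\langle L(u+w),\phi\rangle$ is real-valued, convex and nonincreasing on $B_b(\mathcal Z)$, and $R(0)=\mathrm{BR}(\phi)$. By the Hahn–Banach theorem there is a linear functional $\psi$ with $R(u)\ge R(0)-\psi(u)$ for all $u$. For $u\geq 0$ this gives $\psi(u)\ge R(0)-R(u)\ge0$. Hence $\psi$ is a nonnegative element of $\mathrm{ba}(\mathcal Z)$.

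Inequality (3.1) follows from $\langle L(u),\phi\rangle\ge R(u-w)$. The mass bound follows from $\psi(\mathcal Z)\le R(-1)-R(0)$.

Fix $w\in\mathcal H$ and take $u=w-t\mathbf 1_A$ in (3.1), with $t>0$. Then

$$t\,\psi(A)\le\langle L(w),\phi\rangle+L(-\|w\|_\infty-t)\,\phi(A).$$

Since $t$ is arbitrary, $\phi(A_n)\to0$ implies $\psi(A_n)\to0$. Thus $\psi$ is countably additive if $\phi$ is, and finitely supported if $\phi$ is. ∎

**Theorem 3.3 (Reduction to Uninformative Distributions).** *Let $L$ be a margin loss, $\mathcal H$ a convex cone of scores and $\kappa$ any corruption. Let $\mathcal P=\Delta_{\rm fs}$. If each score in $\mathcal H$ is bounded, $\mathcal P$ may also be $\Delta_{\rm ca}$ or $\Delta$. The following are equivalent.*

(a) *The GDPI holds on $\mathcal P$.*

(b) *For every uninformative $\phi\in\mathcal P$, the distribution $\check\kappa\phi$ is uninformative.*

*For bounded scores, these conditions hold for one margin loss if and only if they hold for all.*

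*Proof.* Since $\mathrm{BR}\le\ell_0$ everywhere, (a) implies (b). Assume (b) and fix $\phi\in\mathcal P$.

*Bounded scores.* Take $\psi$ from Lemma 3.2. By (3.1) with $u=0$, the functional $\langle\cdot,\psi\rangle$ is bounded above on the cone $\mathcal H$, so it is nonpositive there. By Lemma 3.1, $\psi$ is zero or a multiple of an uninformative element of $\mathcal P$. Then (b) and Lemma 3.1 give $\langle\hat\kappa w,\psi\rangle=\langle w,\check\kappa\psi\rangle\le0$ for all $w\in\mathcal H$. Jensen's inequality and (3.1), applied to $u=\hat\kappa w$ and the zero score, yield

$$\langle L(w),\check\kappa\phi\rangle\ \ge\ \langle L(\hat\kappa w),\phi\rangle\ \ge\ \mathrm{BR}(\phi)-\langle\hat\kappa w,\psi\rangle\ \ge\ \mathrm{BR}(\phi). \tag{3.2}$$

Taking the infimum over $w$ proves (a).

*Arbitrary scores.* Let $S$ be the finite support of $\phi$. Apply Lemma 3.2 to the functions $w\mathbf 1_S$, $w\in\mathcal H$. By its proof, $\psi$ is carried by $S$, so $\psi\le C\phi$ for some $C$. As before, $\psi$ and $\check\kappa\psi$ are zero or multiples of uninformative distributions.

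Let $w\in\mathcal H$ have $\langle L(w),\check\kappa\phi\rangle<\infty$. Then $L(w)$ is $\check\kappa\psi$-integrable, and Lemma 3.1 gives $\langle w,\check\kappa\psi\rangle\le0$. By (2.1), the negative part of $w$ is at most $L(w)/c$. Hence, for $N>0$, the function $\hat\kappa(w\wedge N)$ is real-valued on $S$ and has nonpositive $\psi$-integral. So (3.2) holds with $w\wedge N$ in place of $w$. Let $N\to\infty$, using $L(w\wedge N)\le L(w)+L(0)$ and dominated convergence.

For bounded scores, Lemma 3.1 describes the uninformative distributions without reference to $L$. This proves the last claim. ∎

One consequence is that the GDPI has no weaker multiplicative version. If $\ell_0-\mathrm{BR}(\check\kappa\phi)\le C\,(\ell_0-\mathrm{BR}(\phi))$ holds on $\mathcal P$ for some finite $C$, then it holds with $C=1$.

**Corollary 3.4 (Solution of the Containment).** *Let $\mathcal H$ be a vector space of bounded scores, of any dimension. For every margin loss and every corruption, (1.2) holds if and only if $\hat\kappa\mathcal H\subseteq\overline{\mathcal H}$, with closure in the supremum norm.*

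*Proof.* By Lemma 3.1, the uninformative distributions are those that annihilate $\mathcal H$. Suppose $\mu\in\mathrm{ba}(\mathcal Z)$ annihilates $\mathcal H$. Define $\nu$ by $\nu(A\times\{y\})=|\mu|(A\times\mathcal Y)$ for every $y$. Then $\nu\ge|\mu|$, and $\nu$ annihilates every bounded score. So $\mu=(\mu+\nu)-\nu$ is a linear combination of uninformative distributions.

Condition (b) on $\Delta$ therefore says that every annihilator of $\mathcal H$ annihilates $\hat\kappa\mathcal H$. Apply the Hahn–Banach theorem and Theorems 2.4 and 3.3. ∎

**Example 3.5 (Monotone Models).** Take labels $\pm1$ and scores $y\,v(x)$, with $v$ bounded and nondecreasing on $\mathbb R$. A distribution in $\Delta_{\rm ca}$ is uninformative exactly when the labels are balanced and $X$ given $Y=1$ is stochastically smaller than $X$ given $Y=-1$. So a simple attribute corruption satisfies the GDPI on $\Delta_{\rm ca}$ exactly when it preserves stochastic order.

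### 3.1 Regularized Classes

For norm balls and other bounded convex classes, the same method measures how much a corruption can help. It builds on the observation that strongly regularized convex losses behave like the linear loss [15].

**Proposition 3.6 (Size of the Gap).** *Let $\mathcal H\ni0$ be a uniformly bounded convex set of scores, and let $\mathcal P\in\{\Delta_{\rm fs},\Delta_{\rm ca},\Delta\}$. Put $\mathrm{cor}(\phi)=\sup_{w\in\mathcal H}\langle w,\phi\rangle$ and*

$$\delta=\sup_{\phi\in\mathcal P}\big[\mathrm{cor}(\check\kappa\phi)-\mathrm{cor}(\phi)\big],\qquad \mathrm{gain}(r)=\sup_{\phi\in\mathcal P}\big[\mathrm{BR}_{\ell\circ r\mathcal H}(\phi)-\mathrm{BR}_{\ell\circ r\mathcal H}(\check\kappa\phi)\big].$$

*Then $\mathrm{gain}(r)/r\to c\delta$ as $r\downarrow0$. If $L$ is Lipschitz, then $\mathrm{gain}(r)\le\mathrm{Lip}(L)\,r\delta$ for all $r>0$. For any margin loss, the GDPI holds on $\mathcal P$ for all classes $r\mathcal H$ if and only if $\delta=0$.*

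*Proof.* A distribution with constant $X$ and uniform label shows that $\delta\ge0$. Uniformly in $\phi$, we have $\mathrm{BR}_{\ell\circ r\mathcal H}(\phi)=\ell_0-cr\,\mathrm{cor}(\phi)+o(r)$, which gives the limit.

Next apply Lemma 3.2 to $r\mathcal H$ with $u=r\hat\kappa w$. By Jensen's inequality,

$$\langle L(rw),\check\kappa\phi\rangle\ge\mathrm{BR}_{\ell\circ r\mathcal H}(\phi)+r\,\mathrm{cor}(\psi)-r\,\mathrm{cor}(\check\kappa\psi)\ge\mathrm{BR}_{\ell\circ r\mathcal H}(\phi)-r\delta\,\psi(\mathcal Z).$$

Together with the limit, this proves the remaining claims. ∎

For the hinge loss $c=\mathrm{Lip}(L)$, so the constant in the bound cannot be improved.

## 4 Necessary and Sufficient Conditions for Linear Heads

Let $V$ be a finite-dimensional space of measurable functions on $\mathcal X$ that contains the constants. The *linear head* $\mathcal H_V$ consists of all scores with $w(\cdot,y)\in V$ for every $y$. When $V$ consists of the affine functions on $\mathcal X\subseteq\mathbb R^d$, this is *softmax regression*.

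### 4.1 Binary, Label and Attribute Corruption

**Theorem 4.1 (GDPI for Linear Heads).** *Let $\ell$ be a symmetric convex loss, and let $\hat\kappa(\ell\circ w)$ be finite everywhere for each $w\in\mathcal H_V$. Suppose that $K=2$, or that $\kappa$ is an attribute corruption, or that $\kappa$ is a label corruption. The following are equivalent.*

(a) *The GDPI holds on $\Delta_{\rm fs}$ for $\ell$.*

(b) *$\hat\kappa\mathcal H_V\subseteq\mathcal H_V$.*

(c) *For every symmetric convex loss, the GDPI holds on $\Delta_{\rm ca}$, and also on $\Delta$ if the functions in $V$ are bounded.*

*Moreover, (b) has the following explicit forms.*

1. *For an attribute corruption: for each $v\in V$, the function $x\mapsto\mathbb E[v(\tilde X)\mid x,y]$ belongs to $V$ and does not depend on $y$.*
2. *For a label corruption with $\Lambda_{yj}(x)=\mathbb P(\tilde Y=j\mid x,y)$: every matrix $\Lambda(x)$ is doubly stochastic, and $\Lambda_{yj}V\subseteq V$ for all $y,j$.*

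For cross-entropy, the finiteness hypothesis holds whenever each $v\in V$ is integrable under each $\kappa(z,\cdot)$.

*Proof.* For $0<|t|\le1$, convexity gives

$$\ell_0-\ell\circ(-w)\ \le\ \frac{\ell\circ(tw)-\ell_0}{t}\ \le\ \ell\circ w-\ell_0. \tag{4.1}$$

The middle term tends to $-cw$. So each $w\in\mathcal H_V$ is integrable under each $\kappa(z,\cdot)$, and $\hat\kappa w$ is well defined.

*(a) implies (b).* Suppose $\phi\in\Delta_{\rm fs}$ annihilates $\mathcal H_V$. By (2.1) it is uninformative. By (a), the function $t\mapsto\langle\ell\circ(tw),\check\kappa\phi\rangle$ is then minimal at $t=0$. Differentiating under the integral, which (4.1) permits, gives

$$\langle\hat\kappa w,\phi\rangle=0. \tag{4.2}$$

Let $S\subseteq\mathcal X$ be finite. Counting measure on $S\times\mathcal Y$ annihilates all scores. Adding a large multiple of it extends (4.2) to all signed measures on $S\times\mathcal Y$ that annihilate $\mathcal H_V$. Hence $\hat\kappa w$ agrees on $S\times\mathcal Y$ with a member of $\mathcal H_V$.

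Choose a finite $S_0$ such that restriction to $S_0$ is injective on $V$. Taking $S=S_0\cup\{x\}$ for each $x$ shows that $\hat\kappa w\in\mathcal H_V$.

*The explicit forms.* For an attribute corruption, put $T_yv(x)=\mathbb E[v(\tilde X)\mid x,y]$. The scores $v(x)(e_y-e_j)$ with $y\neq j$ span $\mathcal H_V$, and $\hat\kappa$ maps them to $T_yv(x)e_y-T_jv(x)e_j$. This belongs to $\mathcal H_V$ exactly when $T_yv=T_jv\in V$.

For a label corruption, $(\hat\kappa w)(x)=\Lambda(x)w(x)$. The scores $v(x)(e_j-K^{-1}\mathbf 1)$ span $\mathcal H_V$ and are mapped to $(x,y)\mapsto v(x)(\Lambda_{yj}(x)-1/K)$. Taking $v=1$ forces the columns of $\Lambda(x)$ to sum to one. The remaining requirement is $\Lambda_{yj}v\in V$.

*(b) implies (c).* Let $\ell'$ be any symmetric convex loss. Since $\hat\kappa w\in\mathcal H_V$, it suffices to prove

$$\ell'\circ(\hat\kappa w)\le\hat\kappa(\ell'\circ w). \tag{4.3}$$

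If $K=2$, symmetry makes $\ell'(s,y)$ a convex function of $s_y$ alone, and (4.3) is Jensen's inequality.

For an attribute corruption, form 1 gives $\mathbb E[w(\tilde X)\mid x,y]=(\hat\kappa w)(x)$ for every $y$. Apply Jensen's inequality to $\ell'(\cdot,y)$.

For a label corruption, fix $x$ and put $s=w(x)$. By Birkhoff's theorem [3], $\Lambda_{yj}(x)=\sum_\pi\alpha_\pi\mathbf 1\{\pi(y)=j\}$ for a probability vector $(\alpha_\pi)$ on the permutations. Therefore

$$\sum_j\Lambda_{yj}(x)\,\ell'(s,j)=\sum_\pi\alpha_\pi\,\ell'(s\circ\pi,y)\ge\ell'(\Lambda(x)s,y).$$

Finally, (c) contains (a). ∎

> **Running Example 2 (All Corruptions for Logistic Regression).** Let $\mathcal X=\mathbb R^d$, code the labels as $\pm1$, and let $\tilde X$ have finite conditional means. Logistic regression satisfies the GDPI on $\Delta_{\rm ca}$ if and only if there is a matrix $T$ with
> $$\mathbb E\left[\tilde Y\binom{1}{\tilde X}\,\middle|\,x,y\right]=y\,T\binom1x\qquad\text{for all }x,y.$$
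> For an attribute corruption, this says that $\mathbb E[\tilde X\mid x,y]$ is an affine function of $x$ alone. For a label corruption, it says that the flip probability is a constant.
>
> If the GDPI fails, it fails on a distribution with at most three atoms. To see this, suppose that it holds for the uninformative distributions
> $$\tfrac12\delta_{(tx+(1-t)x',-1)}+\tfrac t2\delta_{(x,1)}+\tfrac{1-t}2\delta_{(x',1)},\qquad t\in[0,1].$$
> Then (4.2) holds for them. The case $x=x'$ makes $\hat\kappa w$ odd in $y$, and the general case makes it affine in $x$.

**Remark 4.2 (Dependent Corruptions).** Propositions 5.2 and 5.8 of [8] allow the mixture of symmetries to depend on $x$ and on $y$, respectively. In that generality they do not hold. The shift $\tilde X=x+ye_1$ is affine for each $y$, yet it reveals the label when $X=0$. Flipping the label exactly when $x_1<0$ turns the XOR distribution on $\{\pm1\}^2$ into a separable one. With uniform labels, both lower the logistic Bayes risk from $\log2$ to $0$. For linear heads, forms 1 and 2 give the exact conditions. Theorem 2.4 is unaffected.

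**Example 4.3 (Convexity of the Loss Is Needed).** On $\mathbb R$, let $\tilde X$ be a fair random sign if $x$ is an odd integer, and let $\tilde X=0$ otherwise. The conditional mean is zero, so form 1 holds for affine scores. Now take $X$ uniform on $\{1,\dots,6\}$, labelled by parity. The best threshold rule has zero-one risk $1/3$. After corruption, thresholding at $1/2$ has risk $1/4$.

### 4.2 Joint Corruption with Three Labels

The proof that (a) implies (b) applies to every joint corruption and every $K$. The converse already fails for $K=3$.

**Theorem 4.4 (Hardness, proof in Appendix A).** *Given a finite set $\mathcal X\subset\mathbb Q^d$ and a rational corruption of $\mathcal X\times\{1,2,3\}$, it is coNP-hard to decide whether softmax regression with cross-entropy satisfies the GDPI. Here $d$ is part of the input. Hardness persists among corruptions with $\hat\kappa\mathcal H_V\subseteq\mathcal H_V$.*

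With two labels, Theorem 4.1 reduces the same question to a rank computation.

## 5 A Blackwell–Sherman–Stein Theorem for the GDPI

We now drop convexity and require the GDPI for all losses. As in Blackwell's setting, the prediction space is fixed while the task varies.

Let $\mathcal F$ be any non-empty class of measurable maps $\mathcal X\to\mathbb R^k$. A *task* consists of a finite label set $\mathcal Y$ and a bounded continuous loss $\ell:\mathbb R^k\times\mathcal Y\to[0,\infty)$. Bayes risk and the GDPI are defined as before. For finite $S\subseteq\mathcal X$, let $\mathcal F_S$ be the closure of $\{f|_S:f\in\mathcal F\}$ in $(\mathbb R^k)^S$.

The following proof adapts the separation argument behind the classical randomization criterion [5, 10].

**Theorem 5.1 (Randomization Criterion).** *For a simple attribute corruption $\tau$, the following are equivalent.*

(a) *For every task, $\mathcal F$ satisfies the GDPI on $\Delta_{\rm fs}$.*

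(b) *For every $f\in\mathcal F$ there is a stochastic process $(F(x))_{x\in\mathcal X}$ with two properties. Each $F(x)$ has the law of $f(\tilde X)$ under $\tau(x,\cdot)$. For each finite $S$, we have $F|_S\in\mathcal F_S$ almost surely.*

*Proof.* Assume (b) and let $\phi\in\Delta_{\rm fs}$. The corrupted risk of $f$ is $\mathbb E\sum_{x,y}\phi(x,y)\ell(F(x),y)$. By continuity of $\ell$, the sum is almost surely at least $\mathrm{BR}(\phi)$.

Assume (a). Fix $f$, and let $\nu_x$ be the law of $f(\tilde X)$ under $\tau(x,\cdot)$. For finite non-empty $S$, let $C_S$ be the set of probabilities on $\mathcal F_S$ with marginals $(\nu_x)_{x\in S}$. It is tight and weakly closed, hence compact.

We claim that $(\nu_x)_{x\in S}$ lies in the weakly closed convex hull of the tuples $(\delta_{f'(x)})_{x\in S}$, $f'\in\mathcal F$. Otherwise, separation gives bounded continuous functions $g_x$ with

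$$\sum_{x\in S}\langle g_x,\nu_x\rangle<\inf_{f'\in\mathcal F}\sum_{x\in S}g_x(f'(x)).$$

After adding constants, the $g_x$ are nonnegative. Take $\mathcal Y=S$, $\ell(\cdot,y)=g_y$, and $\phi$ uniform on the pairs $(x,x)$, $x\in S$. This contradicts (a).

There is thus a sequence of probabilities on $\mathcal F_S$ whose marginals converge to the $\nu_x$. It is tight, and any limit point belongs to $C_S$. So the $C_S$ form an inverse system of non-empty compact Hausdorff spaces under coordinate projection. Its inverse limit is non-empty, and Kolmogorov's extension theorem provides $F$. ∎

Call a class of scores on $\mathbb R^d$ *affine-invariant* if it is closed under precomposition with affine maps $\mathbb R^d\to\mathbb R^d$. Softmax regression is an example. For such a class, the symmetry condition of [8] gives the GDPI for simple corruptions that are finite mixtures of affine maps. Once general mixtures are allowed, it has a converse.

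**Corollary 5.2 (Random Affine Maps).** *For a simple attribute corruption $\tau$ on $\mathbb R^d$, the following are equivalent.*

(a) *For every $K$ and every bounded loss, softmax regression satisfies the GDPI on $\Delta_{\rm fs}$.*

(b) *There is a random affine map $A$ such that $A(x)$ has law $\tau(x,\cdot)$ for every $x$.*

(c) *For every $K$, every loss and every affine-invariant class, the GDPI holds on $\Delta_{\rm ca}$.*

*Proof.* Assume (a), and let $\mathcal F$ consist of the affine maps $\mathbb R^d\to\mathbb R^d$. Given a task, add unused labels until $K\ge d+1$, and let the loss read the first $d$ coordinates of the score. These coordinates range over $\mathcal F$, so Theorem 5.1 applies.

Take the process $F$ for $f=\mathrm{id}$. Let $A$ be the affine map that agrees with $F$ at $0,e_1,\dots,e_d$. The restrictions of affine maps to a finite set form a closed subspace. Hence $F(x)=A(x)$ almost surely for each $x$, which is (b).

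Under (b), Tonelli's theorem expresses the corrupted risk of $w$ as $\mathbb E\langle\ell\circ(w\circ A),\phi\rangle$. This is at least $\mathrm{BR}(\phi)$, which proves (c). Finally, (c) contains (a). ∎

The framework of [8] fixes the label set, whereas Corollary 5.2 lets it vary. This cannot be avoided.

**Theorem 5.3 (No Fixed Number of Labels Suffices, proof in Appendix B).** *For all $K\ge2$ and $d\ge1$ there is a simple attribute corruption $\tau$ on $\mathbb R^d$ with the following properties.*

1. *For every label set of size at most $K$, every bounded loss and every affine-invariant class, the GDPI holds on $\Delta_{\rm ca}$.*
2. *It is not induced by a random affine map. Consequently, it strictly helps softmax regression for some distribution and some bounded loss with more than $K$ labels.*

> **Running Example 3 (One Loss and All Losses).** Logistic regression with cross-entropy is never helped by simple attribute noise whose conditional mean is affine. Requiring this for all bounded binary losses excludes some such noise, by Example 4.3. It still admits corruptions that are not random affine maps, by Theorem 5.3.

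## 6 Conclusions and Explanations

*When does a representation help a linear head?* Under the hypotheses of Theorem 4.1, a possibly randomized representation helps on some distribution exactly when the conditional mean of some feature leaves the span of the original features. The rest of the noise distribution and the choice of symmetric convex loss play no role.

*Testing the GDPI.* For margin losses and convex cones, it is enough to examine data on which the class learns nothing. For logistic regression, distributions with three atoms suffice in every dimension.

*The role of symmetry.* Mixtures of symmetries explain the GDPI for softmax regression completely when it is required for all label sets and all bounded losses. For any fixed label set they do not. An explicit description of the admissible corruptions for a fixed non-convex loss, such as the zero-one loss, remains open.

## References

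[1] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101, 2006.

[2] N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff and S. Biderman. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

[3] G. Birkhoff. Tres observaciones sobre el algebra lineal. *Univ. Nac. Tucumán, Ser. A* 5, 1946.

[4] D. Blackwell. Comparison of experiments. *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[5] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[6] M. Collins, R. E. Schapire and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48, 2002.

[7] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33, 1962.

[8] L. Iacovissi, R. Derr and R. C. Williamson. Comparing corrupted constrained learning problems. arXiv:2608.25745, 2026.

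[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[10] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35, 1964.

[11] E. Milman. Generalized intersection bodies are not equivalent. *Adv. Math.* 217, 2008.

[12] A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems* 6, 1993.

[13] M. Telgarsky, M. Dudík and R. Schapire. Convex risk minimization and conditional probability estimation. arXiv:1506.04513, 2015.

[14] B. van Rooyen. Beyond Blackwell: Constrained data processing inequalities. arXiv:2611.00510, 2026.

[15] B. van Rooyen, A. K. Menon and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. arXiv:1505.07634, 2015.

[16] M. Vempati, S. Shah, N. Ganguly and I. Chakrabarty. A-unital operations and quantum conditional entropy. arXiv:2110.12527, 2021.

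[17] Y. Xu, S. Zhao, J. Song, R. Stewart and S. Ermon. A theory of usable information under computational constraints. arXiv:2002.10689, 2020.

## A Proof of Theorem 4.4

We reduce from PARTITION, which is NP-complete [9]. Given a nonzero $m\in\mathbb Z^n$, it asks whether $\langle m,\sigma\rangle=0$ for some $\sigma\in\{\pm1\}^n$. Encoding such a problem in a family of quadratic inequalities is a device from robust stability analysis [12].

After padding $m$ with zeros, we may assume that $n$ is a perfect square. Write $|\cdot|$ for the Euclidean norm, and put

$$\gamma=\frac1{4n|m|^2},\qquad\varepsilon=\frac{\gamma}{300(n+1)},\qquad B=\mathrm{Id}-\frac{mm^\top}{|m|^2}.$$

For $1\le i\le n$ and $\eta=\pm1$, let $a_{i\eta}=(\eta/\sqrt n,\,Be_i)\in\mathbb Q^{n+1}$, with coordinates indexed by $J=\{0,\dots,n\}$. Its entries lie in $[-1,1]$, and $|a_{i\eta}|^2\le2$. For $u=(u_0,u')\in\mathbb R^{J}$, put $q_i=\max_\eta\langle a_{i\eta},u\rangle^2$. Then $0\le q_i\le2|u|^2$ and

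$$\sum_iq_i=u_0^2+|Bu'|^2+2|u_0|\,\|Bu'\|_1/\sqrt n.$$

If there is no partition, then $|B\sigma|^2\le n(1-4\gamma)$ for every sign vector $\sigma$. Thus $\|Bu'\|_1=\max_\sigma\langle B\sigma,u'\rangle\le\sqrt n(1-2\gamma)|u'|$, and

$$\bar q:=\frac1n\sum_iq_i\le\frac{2-2\gamma}{n}\,|u|^2. \tag{A.1}$$

### A.1 The Instance

Let $\mathcal X$ be the disjoint union of $I=\{1,\dots,n\}\times\{\pm1\}^2$, the set $J$, and a point $*$. Let $V$ be spanned by:

- the constant function and the indicators of the points of $J$;
- the functions supported on $I$ that are odd in the last coordinate;
- the functions supported on $I$ of the form $(i,\eta,\rho)\mapsto t_i$ with $\sum_it_i=0$.

This space separates points. An integer basis therefore embeds $\mathcal X$ in some $\mathbb Q^d$ so that $V$ becomes the space of affine functions.

Let $b=(0,1,-1)$, $p_1=4(2-\gamma)\varepsilon^2/n$ and $p_2=p_3=1/(n+1)$. From $((i,\eta,\rho),y)$, the corruption moves to $(j,\tilde y)\in J\times\mathcal Y$ with probability

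$$p_y/3+\varepsilon\rho\,(a_{i\eta})_j\,b_yb_{\tilde y}.$$

These numbers are nonnegative and sum to $(n+1)p_y\le1$. The remaining mass, and all mass from attributes outside $I$, is spread uniformly on $\{*\}\times\mathcal Y$. The instance is computable in polynomial time.

For $w\in\mathcal H_V$, put $u_j=\langle b,w(j)\rangle$ for $j\in J$. Then $\hat\kappa w$ equals $\varepsilon\rho\langle a_{i\eta},u\rangle b_y$ on $I\times\mathcal Y$ and vanishes elsewhere. So $\hat\kappa\mathcal H_V\subseteq\mathcal H_V$.

Let $\Gamma(s)=\log(\frac13\sum_ye^{s_y})$, and write

$$E_w(x,y)=\ell_{\log}(w(x),y)-\log3=\Gamma(w(x))-w(x,y).$$

For $s\in\mathbb R^3_0$, the function $t\mapsto\Gamma(ts)$ and its derivative vanish at $0$. Its second derivative is the variance of $s$ under $\mathrm{softmax}(ts)$. For $t\in[0,1]$, that distribution is within a factor $e^{2|s|}$ of the uniform one. Hence

$$e^{-2|s|}|s|^2/6\le\Gamma(s)\le e^{2|s|}|s|^2/6. \tag{A.2}$$

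With $G=\sum_{j\in J}\Gamma(w(j))$, we have

$$\hat\kappa E_w((i,\eta,\rho),y)\ge p_yG-\varepsilon\rho\langle a_{i\eta},u\rangle b_y,\qquad\hat\kappa E_w\ge0\ \text{ off }I\times\mathcal Y. \tag{A.3}$$

Both are equalities if $w(*)=0$.

### A.2 Without a Partition, the GDPI Holds

Given $w$, it suffices to find $w'\in\mathcal H_V$ with $E_{w'}\le\hat\kappa E_w$.

Put $r=\gamma/8$. By (A.2) and convexity along rays, $\Gamma(s)\ge e^{-2r}|s|\min(|s|,r)/6$. We also have $|w(j)|\ge|u_j|/\sqrt2$ and $\sum_j|u_j|\min(|u_j|,r)\ge|u|\min(|u|,r)$. Therefore

$$G\ge\frac{1-\gamma/4}{12}\,|u|\min(|u|,r). \tag{A.4}$$

Suppose first that $|u|>r$. For $y=2,3$ we get $p_yG\ge\gamma|u|/(192(n+1))\ge\sqrt2\,\varepsilon|u|$. As $b_1=0$, (A.3) shows that $\hat\kappa E_w\ge0$ everywhere. So $w'=0$ works.

Suppose now that $|u|\le r$. Let $b'=(1,-\frac12,-\frac12)$. Define $w'=0$ off $I$, and

$$w'(i,\eta,\rho)=\varepsilon\rho\langle a_{i\eta},u\rangle\,b+\tfrac{\varepsilon^2}3(q_i-\bar q)\,b'.$$

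Then $w'\in\mathcal H_V$, and the required inequality is clear off $I$.

At $x=(i,\eta,\rho)$, orthogonality of $b$ and $b'$ gives

$$|w'(x)|^2\le2\varepsilon^2q_i+\varepsilon^4|u|^2\le5\varepsilon^2|u|^2\le\varepsilon^2.$$

By (A.2) and $e^{2\varepsilon}\le1+3\varepsilon$, it follows that $\Gamma(w'(x))\le\varepsilon^2q_i/3+3\varepsilon^3|u|^2$. For $y=1$, we use (A.1), $9n\varepsilon\le\gamma/2$ and (A.4):

$$E_{w'}(x,1)\le\frac{\varepsilon^2}3\bar q+3\varepsilon^3|u|^2\le\frac{\varepsilon^2}{3n}\Big(2-\frac{3\gamma}2\Big)|u|^2\le p_1G.$$

For $y=2,3$,

$$E_{w'}(x,y)+\varepsilon\rho\langle a_{i\eta},u\rangle b_y=\Gamma(w'(x))+\frac{\varepsilon^2}6(q_i-\bar q)\le2\varepsilon^2|u|^2\le p_yG.$$

By (A.3), $E_{w'}\le\hat\kappa E_w$.

### A.3 With a Partition, the GDPI Fails

Let $\langle m,\sigma\rangle=0$ and $u=(1,\sigma/\sqrt n)$. Then $|u|^2=2$ and $\langle a_{i\sigma_i},u\rangle=2\sigma_i/\sqrt n$. Define $w(j)=u_jb/2$ on $J$ and $w=0$ elsewhere. For the score $tw$, (A.2) gives $G=t^2/6+O(t^3)$ as $t\downarrow0$.

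Suppose the GDPI holds. The set $\mathrm{spr}(\ell_{\log}\circ\mathcal H_V)$ is convex, because the loss is convex and $\mathcal H_V$ is a vector space. Theorem 2.4 thus provides $w_t\in\mathcal H_V$ with

$$E_{w_t}\le\hat\kappa E_{tw}+t^3. \tag{A.5}$$

Let $I_0=\{(i,\sigma_i,\rho):1\le i\le n,\ \rho=\pm1\}$. For $x=(i,\sigma_i,\rho)\in I_0$, put $s(x)=2\varepsilon\rho\sigma_ib/\sqrt n$. Since $\Gamma\ge0$, (A.5) and equality in (A.3) give $w_t(x,y)\ge t\,s(x)_y-O(t^2)$ for all three $y$. Both $w_t(x)$ and $s(x)$ sum to zero, so $w_t(x)=t\,s(x)+O(t^2)$. By (A.2),

$$\Gamma(w_t(x))=\frac{4\varepsilon^2}{3n}t^2+O(t^3)\qquad(x\in I_0).$$

Let $\phi_0$ spread mass $1/3$ uniformly on $I_0\times\{1\}$ and put mass $1/3$ on each of $(*,2)$ and $(*,3)$. The average of any $v\in V$ over $I_0$ equals $v(*)$, so $\phi_0$ annihilates $\mathcal H_V$. Integrating (A.5) against $3\phi_0$ and using $\Gamma(w_t(*))\ge0$ gives

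$$\frac{4\varepsilon^2}{3n}t^2\le\frac{p_1}6t^2+O(t^3)=\frac{(4-2\gamma)\varepsilon^2}{3n}t^2+O(t^3).$$

This is false for small $t$. Hence the GDPI holds exactly when there is no partition. ∎

## B Proof of Theorem 5.3

We mix the maps $x\mapsto a+bx$ with a signed density whose negative part cannot be detected with $K$ labels. Hiding a small negative region from an integral transform is a known idea, used for example in [11]. Here it is implemented through a rank constraint.

**Step 1: test functions with product structure.** For complex-valued $\alpha\in C_c^\infty((0,\infty))$ and $\beta\in C_c^\infty(\mathbb R)$, define

$$\theta_{\alpha,\beta}(a,b)=\iint e^{-\mathrm i(\xi a+\zeta b)}\alpha(\xi)\beta(\zeta/\xi)\,d\xi\,d\zeta .$$

This is the Fourier transform of a function in $C_c^\infty(\mathbb R^2)$, so it is a Schwartz function. Fourier inversion at $(\xi,\xi x)$ gives

$$\iint e^{\mathrm i\xi(a+bx)}\theta_{\alpha,\beta}(a,b)\,da\,db=4\pi^2\alpha(\xi)\beta(x).$$

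Let $\nu_\alpha$ be the finite complex measure with $\int e^{\mathrm i\xi t}\nu_\alpha(dt)=4\pi^2\alpha(\xi)$. By uniqueness of Fourier transforms, every bounded Borel function $g$ satisfies

$$\iint g(a+bx)\,\theta_{\alpha,\beta}(a,b)\,da\,db=\langle g,\nu_\alpha\rangle\,\beta(x). \tag{B.1}$$

Substituting $\zeta=\xi x$ also gives $\theta_{\alpha,\beta}(0,1)=\int\xi\,\alpha(\xi)\widehat\beta(\xi)\,d\xi$, where $\widehat\beta(\xi)=\int e^{-\mathrm i\xi x}\beta(x)\,dx$.

Choose linearly independent $\beta_1,\dots,\beta_{K+1}$. Their Fourier transforms are entire, hence linearly independent on $(0,\infty)$. We can therefore choose $\alpha_1,\dots,\alpha_{K+1}$ so that the matrix function $\Theta=(\theta_{\alpha_i,\beta_j})_{i,j}$ satisfies $\Theta(0,1)=\mathrm{Id}$. Fix a disc $D$ around $(0,1)$ on which $\|\Theta-\mathrm{Id}\|\le\frac12$ in operator norm.

**Step 2: the rank constraint.** Consider a nonnegative function of the form

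$$P(a,b)=\sum_{y=1}^K\int g_y(a+bx)\,\mu_y(dx), \tag{B.2}$$

with bounded Borel functions $g_y$ and finite measures $\mu_y$. By (B.1), the matrix $\iint P\Theta$ has entries $\sum_y\langle g_y,\nu_{\alpha_i}\rangle\langle\beta_j,\mu_y\rangle$. Its rank is at most $K$, so its kernel contains a unit vector $v$. Consequently,

$$0=\operatorname{Re}\iint P\,v^*\Theta v\ \ge\ \frac12\iint_DP-\iint_{D^c}P\,\|\Theta\|. \tag{B.3}$$

Taking $P=1$ shows that $\|\Theta\|\mathbf 1_{D^c}-\frac14\mathbf 1_D$ has positive integral. Let $q$ be this function, normalized to have integral one. It is negative on $D$. Nevertheless, (B.3) gives

$$\iint Pq\ge0\qquad\text{for every nonnegative }P\text{ of the form (B.2)}. \tag{B.4}$$

**Step 3: the corruption.** Let $A_{a,b}(x)=(a+bx_1)e_1$ for $x\in\mathbb R^d$, and define

$$\tau(x,U)=\iint\mathbf 1_U(A_{a,b}(x))\,q(a,b)\,da\,db .$$

This is nonnegative by (B.4), applied with a single Dirac measure. It is countably additive in $U$, has total mass one and is measurable in $x$. So $\tau$ is a Markov kernel.

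Take a label set of size at most $K$, a bounded loss, an affine-invariant class $\mathcal H$, a score $w\in\mathcal H$ and $\phi\in\Delta_{\rm ca}$. The function

$$P(a,b)=\langle\ell\circ(w\circ A_{a,b}),\phi\rangle-\mathrm{BR}(\phi)$$

is nonnegative. It has the form (B.2), with $g_y(t)=\ell(w(te_1),y)-\mathrm{BR}(\phi)$ and $\mu_y=\phi(X_1\in\cdot\,,\,Y=y)$. By Fubini's theorem, the corrupted risk of $w$ equals $\mathrm{BR}(\phi)+\iint Pq$. This is at least $\mathrm{BR}(\phi)$ by (B.4), which proves part 1.

**Step 4: no random affine map induces $\tau$.** Suppose that a random affine map $A$ did. Write the first coordinate of $A(te_1)$ as $a'+b't$. The characteristic function of the random pair $(a',b')$ then agrees with that of the signed density $q$ at every point $(\xi,\xi t)$.

These points are dense in $\mathbb R^2$, so the law of $(a',b')$ has density $q$. This is impossible because $q<0$ on $D$. The last assertion of part 2 follows from Corollary 5.2 and part 1. ∎
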